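# A Sharp Computational Threshold for Multi-Label Classification from Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Agarwal showed that low-rank multi-label losses can be learned under any invertible class-conditional noise matrix $\mathbf C$, with regret bounds proportional to $\kappa=\|(\mathbf C^\top)^{-1}\|_1$. With $s$ tags, their algorithms invert a $2^s\times2^s$ matrix. We determine when a learner that can simulate the noise can avoid this cost, in the worst case over matrices with fixed bounds on $\kappa$ and on the probability $\rho$ that a label vector is corrupted.

If $\kappa(2\rho-1)<1$, then $\mathrm{poly}(1/\epsilon)$ simulator calls per example, independently of $s$, recover their regret bound for Hamming loss up to an additive $\epsilon$. The degree of the polynomial depends on the noise parameters and can be very large. If $\kappa(2\rho-1)\ge1$, every learner using $2^{o(s)}$ examples and calls has worst-case Hamming regret at least $\frac12-o(1)$, even without features.

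For diffuse noise with unrestricted $\rho$, the threshold is $\kappa=9$. Every $\kappa<9$ is tractable if the off-diagonal entries of $\mathbf C$ are bounded by a constant below $1/\kappa-1/9$, and no positive constant bound makes $\kappa=9$ tractable. If one-way permutations exist, the hardness extends to polynomial-time learners given the simulator's code. Finally, for Hamming loss, $O(\kappa^2s2^s/\epsilon^2)$ calls suffice for every $\kappa$.

## 1 Introduction

In multi-label classification with $s$ tags, a class-conditional noise (CCN) model is a stochastic matrix $\mathbf C$ with up to $2^s$ rows. Zhang and Agarwal [1] showed that this size need not be a statistical obstacle. Their Noise-Corrected Output Coding (NCOC) algorithm has a regret transfer bound in which the noise enters only through $\kappa=\|(\mathbf C^\top)^{-1}\|_1$. However, NCOC stores and inverts $\mathbf C$. They therefore introduce Similar-Tag Switching Noise (STSN), which acts independently on groups of tags, and ask which other CCN classes admit efficient consistent algorithms [1, Appendix F].

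We study this question with arbitrary dependence among tags. The learner has a *simulator*, which takes a label vector and returns a noisy version of it. Besides $\kappa$, two parameters matter: the largest probability $\rho$ that a label vector is changed, and the largest probability $\tau$ that it is changed into one particular wrong vector. We call the noise *diffuse* when $\tau$ is small.

| Noise class | Polynomial cost | Exponential cost |
|---|---|---|
| $\rho\le\frac12$ | every $\kappa$ | never |
| General, $\rho>\frac12$ | $\kappa<\frac1{2\rho-1}$ | $\kappa\ge\frac1{2\rho-1}$ |
| Diffuse, $\frac12<\rho\le\frac23$ | $\kappa<\frac2{1-\rho}+\frac1{2\rho-1}$ | $\kappa\ge\frac2{1-\rho}+\frac1{2\rho-1}$ |
| Diffuse, $\rho\ge\frac23$ | $\kappa<9$ | $\kappa\ge9$ |

*Table 1: Worst-case cost of noise correction for Hamming loss, with the parameters fixed as $s$ grows. In the diffuse rows, $\tau>0$ is a small enough constant depending on $\rho$ and $\kappa$.*

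Our contributions are as follows (see also Table 1).

**1. Algorithm.** We give the *Noise-Corrected Re-Noising* (NCRN) algorithm for low-rank losses. Below the thresholds, it has a regret transfer bound like that of NCOC, up to a chosen additive error. Its number of simulator calls per example does not depend on the label space (Theorem 1).

**2. Matching lower bounds.** At or above the thresholds, subexponentially many examples and calls do essentially no better than guessing. The worst-case regret is at least $\frac12-o(1)$ for Hamming loss and $\frac13-o(1)$ for the $F_1$-measure (Theorem 3). Assuming one-way permutations, the same holds for polynomial-time learners that know the noise process completely (Theorem 4).

**3. The cost above the thresholds.** For Hamming loss and the $F_1$-measure, NCOC works with an empirical noise matrix built from $O(\kappa^2s/\epsilon^2)$ draws per label, where $\epsilon$ is the bias allowed in each statistic (Theorem 2). With no features and polynomially many examples, this makes $2^s$ the right number of calls for Hamming regret $1/(4s)$, up to factors polynomial in $s$.

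**Related work.** Four lines of work are closest to ours.

- **Loss correction.** Correction by the inverse noise matrix is developed in [2, 3, 4]. The multi-label estimators of [5, 6] rely on tags being corrupted independently. The closest work is [1], whose surrogate and regret argument we reuse.

- **Re-noising and local linear solvers.** Adding noise and extrapolating backwards is the idea of SIMEX [7, 8]. Monte Carlo matrix inversion goes back to von Neumann and Ulam [9]. The sublinear-time solvers of [10, 11] assume diagonal dominance, which for the rows of a stochastic matrix means $\rho\le\frac12$. Analytic continuation of a Neumann series [12] and Newton iteration along a homotopy [13] are also established techniques. Our contribution is the range of noise parameters in which continuation is guaranteed to work independently of the dimension, together with a proof that no other method has a larger range.

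- **Hardness of learning with noise.** Statistical query lower bounds for multiclass noise [14] come from high-dimensional features. Our hard instances have no features, and their noise matrices have inverses of constant norm.

- **Estimated noise matrices.** Noise matrices can be estimated from trusted examples [15] or by selective classification [16], and [1, Theorem 8] bounds the effect of estimation error on NCOC. Our Theorem 2 adapts a leave-one-out argument from model-based reinforcement learning [17, 18]. Those analyses concern discounted, hence contractive, operators. We need only a bounded inverse.

**Organization.** Section 2 sets up the problem and Section 3 explains the thresholds. Section 4 describes NCRN, Section 5 gives regret transfer bounds, and Section 6 gives lower bounds. Section 7 concludes. Proofs are in the Appendix.

**Notation.** For a vector, $\|\cdot\|$ is the maximum norm. For a matrix it is the largest absolute row sum, so $\|\mathbf C^{-1}\|=\|(\mathbf C^\top)^{-1}\|_1$. We write $x^+=\max(x,0)$, and $\oplus$ for addition modulo 2. For a polynomial $p$, we write $|p|$ for the sum of the absolute values of its coefficients.

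## 2 Preliminaries and background

**Learning under CCN.** Let $\mathcal Y\subseteq\{0,1\}^s$ and $N=|\mathcal Y|$. A clean example $(X,Y)$ is drawn from a distribution $D$ on $\mathcal X\times\mathcal Y$. The learner sees $(X,\widetilde Y)$, where $\mathbf P(\widetilde Y=z\mid X,Y=y)=c_{y,z}$. The regret $\mathrm{regret}^{\mathbf L}_D[h]$ is the expected loss of $h$ under $D$ minus the Bayes optimal loss. We call $D$ *featureless* if $\mathcal X$ is a single point.

**Low-rank losses.** As in [1], write $\mathbf L=\mathbf A^\top\mathbf B+\mathbf 1\mathbf t^\top$, where $\mathbf A\in[0,1]^{r\times N}$ has columns $\mathbf a_y$ and $\mathbf B$ has columns $\mathbf b_{\hat y}$. Let
$$\mathrm{decode}(\mathbf q)\in\operatorname*{argmin}_{\hat y\in\mathcal Y}\ \mathbf b_{\hat y}^\top\mathbf q+t_{\hat y},\qquad \beta_p=\max_{\hat y}\|\mathbf b_{\hat y}\|_p .$$
Decoding the Bayes-sufficient statistics $\mathbf q(x)=\mathbf E[\mathbf a_Y\mid X=x]$ is Bayes optimal. In the factorizations of [1], normalized Hamming loss has $r=s$, $\beta_1=1$ and $\beta_2=s^{-1/2}$. The $F_1$ loss has $r=s^2+1$, $\beta_1\le2s$ and $\beta_2\le2$. On $\{0,1\}^s$, both can be decoded in polynomial time [1, 19].

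**Codes and surrogates.** A *code* maps a noisy label, possibly at random, to a vector $\hat{\mathbf a}\in[a_0,a_0+w]^r$. We call $w$ its *width*. It has *bias at most $\epsilon$* if $\|\mathbf E[\hat{\mathbf a}\mid Y=y]-\mathbf a_y\|\le\epsilon$ for all $y$. With $a'_j=(\hat a_j-a_0)/w$, one fits $\mathbf f:\mathcal X\to\mathbb R^r$ using
$$\psi(\hat{\mathbf a},\mathbf u)=\sum_{j=1}^r a'_j\ln(1+e^{-u_j})+(1-a'_j)\ln(1+e^{u_j})$$
and predicts
$$\hat h(x)=\mathrm{decode}(\hat{\mathbf q}(x)),\qquad \hat q_j(x)=a_0+\frac{w}{1+e^{-f_j(x)}}. \tag{1}$$
We write $\mathrm{regret}^\psi[\mathbf f]$ for the expected $\psi$-loss of $\mathbf f$ minus its infimum over all measurable functions. NCOC is this scheme with the columns of $\mathbf A(\mathbf C^\top)^{-1}$ as codes.

**Noise classes.** A *simulator call* at a label $y$ of the learner's choice returns a fresh draw from row $y$ of $\mathbf C$. For $\rho\in[0,1]$, $\kappa\ge1$ and $\tau\in(0,1]$, let $\mathcal N(\rho,\kappa,\tau)$ be the class of invertible stochastic matrices satisfying
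$$1-c_{y,y}\le\rho,\qquad\|\mathbf C^{-1}\|\le\kappa,\qquad c_{y,z}\le\tau\quad(z\ne y).$$
The last condition is vacuous when $\tau=1$.

**Thresholds.** For $\rho>\frac12$, define
$$\kappa_{\rm gen}(\rho)=\frac1{2\rho-1},\qquad \kappa_{\rm dif}(\rho)=\min_{1/2<\sigma\le\rho}\Big(\frac2{1-\sigma}+\frac1{2\sigma-1}\Big).$$
Set both to $\infty$ for $\rho\le\frac12$. The minimum is attained at $\sigma=\min(\rho,\frac23)$, so $\kappa_{\rm dif}(\rho)=9$ for $\rho\ge\frac23$.

The triple $(\rho,\kappa,\tau)$ is **subcritical** if one of the following holds. Each case defines a number $\theta\in[0,1)$, and we use the first if both apply.

- **(S1)** $\kappa<\kappa_{\rm gen}(\rho)$. Set $\theta=\kappa(2\rho-1)^+$.
- **(S2)** $1/\kappa>1/\kappa_{\rm dif}(\rho)+\tau$. Set $\theta=\kappa/\big((1-\kappa\tau)\kappa_{\rm dif}(\rho)\big)$.

It is **supercritical** if one of the following holds.

- **(H1)** $\tau=1$ and $\kappa\ge\kappa_{\rm gen}(\rho)$.
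- **(H2)** $\kappa\ge\kappa_{\rm dif}(\rho)$.

For any $\rho$ and $\kappa$, this classifies the triple when $\tau=1$ and when $\tau$ is sufficiently small.

## 3 Key ideas and intuition

**Re-noising gives polynomials in $\mathbf C$.** Passing a label through the simulator $k$ times samples a row of $\mathbf C^k$. It therefore suffices to approximate $\mathbf C^{-1}$ by a polynomial in $\mathbf C$, uniformly over the noise class. This is easy for $(\mathbf C+\lambda\mathbf I)^{-1}$ with large $\lambda$. We can then move $\lambda$ down to zero, provided the inverse stays bounded along the way.

**Where 9 comes from.** Suppose that $\mathbf C\mathbf g=-\lambda\mathbf g$ with $\lambda>0$. Take a label $y$ maximizing $|g_y|$, and let $\rho_y=1-c_{y,y}$. Row $y$ of $\mathbf C$ forces $\lambda\le2\rho_y-1$. The *same* row of $\mathbf C^{-1}$ forces $1/\lambda\le\kappa-2(\mathbf C^{-1})_{y,y}^+$. For diffuse noise, $(\mathbf C^{-1})_{y,y}$ is close to $1/(1-\rho_y)$. An obstruction therefore requires, approximately,
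$$\kappa\ \ge\ \frac2{1-\rho_y}+\frac1{2\rho_y-1}\ \ge\ 9 .$$

**Why no other method works.** At the threshold, the noise can push labels along a permutation with probability greater than $\frac12$. We construct two clean distributions that disagree on almost all tags. Under the noise, their difference cancels along the permutation, except at one step. Reading the remaining information requires reversing that step, and a simulator only runs forwards.

## 4 Algorithm

**Algorithm 1: Noise-Corrected Re-Noising (NCRN)**

**Inputs:** a noisy sample, a simulator, a factorized loss, a subcritical triple $(\rho,\kappa,\tau)$, and $\epsilon\in(0,1]$.

1. Set $\Gamma=2\kappa/(1-\theta)$, $J=\lceil16\Gamma\rceil$, $\lambda_j=2(1-j/J)$ and $p_0(z)=\frac12$. For $j=1,\dots,J$, set
$$p_j(z)=p_{j-1}(z)\big(2-(z+\lambda_j)p_{j-1}(z)\big).$$
2. Set $K=\lceil\log_2(2\kappa/\epsilon)\rceil$, and expand
$$p(z)=p_J(z)\sum_{i=0}^{K-1}\big(1-zp_J(z)\big)^i=\sum_{k=0}^{\deg p}\alpha_kz^k .$$
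3. For each noisy label $\tilde y$, run $\lceil4|p|^2/\epsilon^2\rceil$ independent chains. Each starts at $Z_0=\tilde y$ and obtains $Z_{k+1}$ by calling the simulator at $Z_k$.
4. Average $\sum_k\alpha_k\mathbf a_{Z_k}$ over the chains. Clip each coordinate to $[-\frac{\kappa-1}2,\frac{\kappa+1}2]$ to obtain the code $\hat{\mathbf a}$.
5. Fit $\mathbf f$ using $\psi$, and **output** the classifier (1).

**Remark on $\rho<\frac12$.** In this range, a branching version of the von Neumann–Ulam method [9] is much cheaper. Start with a particle of sign $+1$ at $\tilde y$. A particle at $y$ calls the simulator and obtains $Z$. If $Z\ne y$, it has a child of the same sign at $y$ and a child of the opposite sign at $Z$. Otherwise it has no children.

The expected signed counts in generation $k$ form row $\tilde y$ of $(\mathbf I-\mathbf C)^k$. Hence the signed sum of $\mathbf a_y$ over all particles is an unbiased estimate of the NCOC code. The expected number of calls is at most $1/(1-2\rho)$.

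**Remark on groups.** If the noise acts independently on groups of tags, then for Hamming loss NCRN can be run on each group separately. Only the matrices of the individual groups then need to be subcritical. Unlike in STSN, a group may contain many active tags.

## 5 Regret transfer bounds and consistency

**Theorem 1 (Regret bound for NCRN).** *For every subcritical triple there is a constant $c$ with the following property. Take any label space, any $\mathbf C\in\mathcal N(\rho,\kappa,\tau)$, any factorized loss, any $D$, and any $\epsilon\in(0,1]$. Then NCRN computes each code with at most $(2/\epsilon)^c$ simulator calls and vector operations on columns of $\mathbf A$, and for every $\mathbf f$,*
$$\mathrm{regret}^{\mathbf L}_D[\hat h]\le2\beta_1\epsilon+\kappa\beta_2\sqrt{2\,\mathrm{regret}^\psi[\mathbf f]} .$$
*If $D$ is featureless, decoding the mean code of $m$ examples gives expected regret at most $2\beta_1\epsilon+\kappa\beta_2\sqrt{r/m}$.*

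Thus NCRN is Bayes consistent whenever $\epsilon\to0$ and the surrogate regret tends to zero in probability. For Hamming loss, the featureless bound is $2\epsilon+\kappa/\sqrt m$.

The next result needs no condition on $\rho$ or $\tau$. Its simulator calls are nonadaptive, so trusted pairs of clean and noisy labels can replace them.

**Theorem 2 (Regret bound for NCOC with an empirical noise matrix).** *Let $\|\mathbf C^{-1}\|\le\kappa$ and $\epsilon,\delta\in(0,1]$. Let $\widehat{\mathbf C}$ be the empirical matrix of $n$ independent draws from each row of $\mathbf C$, where*
$$n\ge\frac{128\kappa^2}{\epsilon^2}\ln\frac{4N(N+r)}\delta .$$
*With probability at least $1-\delta$, the matrix $\widehat{\mathbf C}$ is invertible, and the NCOC code built from it has bias at most $\epsilon$ and width at most $4\kappa$. On this event, for all $D$ and $\mathbf f$,*
$$\mathrm{regret}^{\mathbf L}_D[\hat h]\le2\beta_1\epsilon+4\kappa\beta_2\sqrt{2\,\mathrm{regret}^\psi[\mathbf f]} .$$

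For Hamming loss on $\{0,1\}^s$, the additive term in [1, Theorem 8] is at least $\sqrt N\,\|\mathbf C^{-1}-\widehat{\mathbf C}^{-1}\|_2$. That term is small only at entrywise accuracy $N^{-1/2}$, which in general takes order $N$ draws per row. Theorem 2 needs order $\log N$.

## 6 Lower bounds

In this section $\mathcal Y=\{0,1\}^s$. Learners are arbitrary, and may be randomized and adaptive.

**Theorem 3 (Lower bound with a simulator).** *Fix a supercritical triple. Let $s$ be sufficiently large, and let $d$ be an integer with $1\le d\le s-\sqrt s$. For every learner using $m\ge1$ noisy examples and at most $Q\ge1$ simulator calls, there are $\mathbf C\in\mathcal N(\rho,\kappa,\tau)$ and a featureless $D$ on which its expected Hamming regret is at least*
$$\frac d{2s}\Big(1-\frac{9s^2\,mQ}{\tau\,2^{s-d}}\Big).$$
*If $mQ=2^{o(s)}$, the worst-case expected regret is at least $\frac12-o(1)$ for Hamming loss and at least $\frac13-o(1)$ for the $F_1$-measure.*

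For the next theorem, a one-way permutation is a polynomial-time computable family of permutations of $\{0,1\}^n$ that polynomial-size circuits invert with only negligible probability.

**Theorem 4 (Lower bound with known noise).** *Assume that one-way permutations exist, and fix a supercritical triple with $\rho$ rational. There is a sequence $\mathbf C_s\in\mathcal N(\rho,\kappa,\tau)$ whose entries can be computed, and whose rows can be sampled, in expected time polynomial in $s$, with the following property. Every polynomial-time learner, even one designed for this sequence, has expected Hamming regret at least $\frac12-o(1)$ on one of two featureless distributions. The same holds for the $F_1$-measure with $\frac13-o(1)$.*

These instances are statistically easy. Decoding the mean of $m$ exact NCOC codes gives expected Hamming regret at most $\kappa/\sqrt m$, by Lemma 5 below.

**Tightness.** Fix a supercritical triple, and consider featureless problems with target Hamming regret $1/(4s)$. Theorem 3 with $d=1$ shows that $mQ\ge\tau2^s/(36s^2)$ is necessary. Theorem 2 with $\epsilon=\delta=1/(16s)$, together with Lemma 5, shows that $m=O(s^2)$ and $Q=O(s^32^s)$ suffice.

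**Relation to STSN.** In the hard instance, replace each tag by a group of two tags of which exactly one is active, and let the noise fix all other STSN labels. The noise then only switches tags within groups. The Hamming lower bounds hold with the number of groups in place of $s$. So switching similar tags can become intractable once the switches may depend on other groups, even with $\kappa=9$.

## 7 Conclusion

The quantity $\kappa$ bounds the statistical cost of multi-label noise at every value. It guarantees efficient correction only below a threshold: $1/(2\rho-1)$ in general, and $9$ for diffuse noise with unrestricted $\rho$. Below the threshold, re-noising suffices. At the threshold, the worst-case cost is already exponential in the number of tags. We leave open the best exponent of $1/\epsilon$ in Theorem 1, and whether symmetric noise matrices have a threshold.

# Appendix

## A Supplement to Section 5

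We first record the argument of [1, Theorem 8] in a form that allows random and biased codes.

**Lemma 5 (Regret of a biased code).** *For a code of width $w$ and bias at most $\epsilon$, the classifier (1) satisfies*
$$\mathrm{regret}^{\mathbf L}_D[\hat h]\le2\beta_1\epsilon+w\beta_2\sqrt{2\,\mathrm{regret}^\psi[\mathbf f]}.$$
*If $D$ is featureless, decoding the mean of $m$ codes gives expected regret at most $2\beta_1\epsilon+w\beta_2\sqrt{r/m}$.*

*Proof.* Fix $x$ and let $\bar{\mathbf q}=\mathbf E[\hat{\mathbf a}\mid X=x]$. The code is independent of $X$ given $Y$, so $\|\bar{\mathbf q}-\mathbf q\|\le\epsilon$. Let $\hat y=\mathrm{decode}(\hat{\mathbf q})$ and $y^*=\mathrm{decode}(\mathbf q)$. Since $\hat y$ is optimal for $\hat{\mathbf q}$, its conditional regret is at most
$$(\mathbf b_{\hat y}-\mathbf b_{y^*})^\top(\mathbf q-\hat{\mathbf q})\le2\beta_1\epsilon+2\beta_2\|\hat{\mathbf q}-\bar{\mathbf q}\|_2. \tag{2}$$

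The conditional $\psi$-regret is the sum over $j$ of the Kullback–Leibler divergences between Bernoulli laws with means $(\bar q_j-a_0)/w$ and $(\hat q_j-a_0)/w$. By Pinsker's inequality it is at least $2\|\hat{\mathbf q}-\bar{\mathbf q}\|_2^2/w^2$. Averaging (2) over $x$ and applying Jensen's inequality gives the first claim.

If $\hat{\mathbf q}$ is the mean of $m$ codes, then $\mathbf E\|\hat{\mathbf q}-\bar{\mathbf q}\|_2^2\le rw^2/(4m)$. The second claim now follows from (2). ∎

### A.1 Proof of Theorem 1

The main step is a Gershgorin-type argument applied to the same row of $\mathbf C$ and $\mathbf C^{-1}$.

**Lemma 6 (Bounded inverses along the path).** *If the triple is subcritical and $\mathbf C\in\mathcal N(\rho,\kappa,\tau)$, then for every $\lambda\ge0$ the matrix $\mathbf C+\lambda\mathbf I$ is invertible and $\|(\mathbf C+\lambda\mathbf I)^{-1}\|\le\Gamma=2\kappa/(1-\theta)$.*

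*Proof.* Let $\|\mathbf g\|=1$ and $e=\|(\mathbf C+\lambda\mathbf I)\mathbf g\|$. We must show that $e\ge1/\Gamma$. After changing the sign of $\mathbf g$ if necessary, choose $y$ with $g_y=1$. Put
$$\rho_y=1-c_{y,y},\qquad h=(\mathbf C^{-1})_{y,y},\qquad v=(\kappa-2h^+)^+\in[0,\kappa].$$

Row $y$ of $\mathbf C+\lambda\mathbf I$ gives $e\ge\lambda+(1-\rho_y)-\rho_y$, that is,
$$\lambda\le e+2\rho_y-1. \tag{3}$$
Row $y$ of $\mathbf C^{-1}$ gives $(\mathbf C^{-1}\mathbf g)_y\ge h-(\kappa-|h|)\ge-v$. Since $\mathbf g+\lambda\mathbf C^{-1}\mathbf g=\mathbf C^{-1}(\mathbf C+\lambda\mathbf I)\mathbf g$, we obtain
$$\kappa e\ge1-\lambda v. \tag{4}$$
Combining (3), (4) and $v\le\kappa$ yields
$$2\kappa e\ge1-(2\rho_y-1)v .$$

It remains to show that $(2\rho_y-1)v\le\theta$. We may assume $\rho_y>\frac12$ and $v>0$. Under (S1), the claim follows from $\rho_y\le\rho$ and $v\le\kappa$.

Under (S2), let $\nu=1-\kappa\tau\in(0,1)$. The $(y,y)$ entry of $\mathbf C^{-1}\mathbf C=\mathbf I$ gives
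$$1=h(1-\rho_y)+\sum_{z\ne y}(\mathbf C^{-1})_{y,z}\,c_{z,y}\le h(1-\rho_y)+\kappa\tau .$$
Hence $\rho_y<1$ and $h\ge\nu/(1-\rho_y)>0$. Using $\kappa=\theta\nu\kappa_{\rm dif}(\rho)$ and the definition of $\kappa_{\rm dif}$,
$$v=\kappa-2h\le\theta\nu\Big(\frac2{1-\rho_y}+\frac1{2\rho_y-1}\Big)-\frac{2\nu}{1-\rho_y}\le\frac\theta{2\rho_y-1}.$$
This completes the proof. ∎

**Lemma 7 (One polynomial inverts the whole class).** *For a subcritical triple, the polynomial $p$ in Algorithm 1 satisfies $\|p(\mathbf C)-\mathbf C^{-1}\|\le\epsilon/2$ for all $\mathbf C\in\mathcal N(\rho,\kappa,\tau)$. Moreover, $\deg p\le2^JK$ and $|p|\le(1+|p_J|)^K$.*

*Proof.* Let $\mathbf R_j=\mathbf I-(\mathbf C+\lambda_j\mathbf I)p_j(\mathbf C)$. We show by induction that $\|\mathbf R_j\|\le\frac12$. This holds for $\mathbf R_0=-\mathbf C/2$.

Suppose it holds for $j-1$. By Lemma 6,
$$\|p_{j-1}(\mathbf C)\|=\|(\mathbf C+\lambda_{j-1}\mathbf I)^{-1}(\mathbf I-\mathbf R_{j-1})\|\le\tfrac32\Gamma .$$
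Since $\lambda_{j-1}-\lambda_j\le1/(8\Gamma)$, the matrix $\mathbf I-(\mathbf C+\lambda_j\mathbf I)p_{j-1}(\mathbf C)$ has norm at most $\frac12+\frac3{16}=\frac{11}{16}$. By the definition of $p_j$, its square is $\mathbf R_j$. So $\|\mathbf R_j\|\le\frac{121}{256}<\frac12$.

As $\lambda_J=0$, summing the geometric series gives $\mathbf Cp(\mathbf C)=\mathbf I-\mathbf R_J^K$. Therefore $\|p(\mathbf C)-\mathbf C^{-1}\|\le\kappa2^{-K}\le\epsilon/2$.

Finally, $\deg p_j\le2^j-1$, which gives the degree bound. Since $|\cdot|$ is submultiplicative, $|p|\le|p_J|\sum_{i<K}(1+|p_J|)^i\le(1+|p_J|)^K$. ∎

*Proof of Theorem 1.* Let $\mathbf a\in[0,1]^N$ be a row of $\mathbf A$, and fix $\tilde y$. One chain produces the number $\sum_k\alpha_ka_{Z_k}$. Its mean is $(p(\mathbf C)\mathbf a)_{\tilde y}$ and its absolute value is at most $|p|$. The average over chains therefore has standard deviation at most $\epsilon/2$. By Lemma 7, its expected distance from $(\mathbf C^{-1}\mathbf a)_{\tilde y}$ is at most $\epsilon$.

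Every row of $\mathbf C^{-1}$ has sum 1 and absolute sum at most $\kappa$. So $(\mathbf C^{-1}\mathbf a)_{\tilde y}$ lies in the clipping interval, and clipping cannot increase the distance. Since $\mathbf E[(\mathbf C^{-1}\mathbf a)_{\widetilde Y}\mid Y=y]=a_y$, the code has bias at most $\epsilon$. Its width is $\kappa$, so Lemma 5 gives both regret bounds.

The quantities $J$ and $p_J$ depend only on the triple, and $K=O(\log(2\kappa/\epsilon))$. By Lemma 7, the number of chains and their length are bounded by fixed powers of $2/\epsilon$. ∎

### A.2 Proof of Theorem 2

Let $\boldsymbol\Delta=\widehat{\mathbf C}-\mathbf C$ and $\gamma=\epsilon/(4\kappa)$. The matrix $\widehat{\mathbf C}$ has finitely many possible values. Hence for every sufficiently small $\xi\in(0,\gamma]$, the matrix $\mathbf M=\widehat{\mathbf C}+\xi\mathbf I$ is invertible for all outcomes. Fix such a $\xi$ and a vector $\mathbf a\in[0,1]^N$, and let $\mathbf g=\mathbf M^{-1}\mathbf a$.

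**Leaving out one row.** For a label $y$ with unit vector $\mathbf e_y$, define
$$V_y=\mathbf M^{-1}\,\mathrm{span}(\mathbf a,\mathbf e_y)=\{\mathbf v:\ \text{there is }\alpha\in\mathbb R\text{ with }(\mathbf M\mathbf v)_z=\alpha a_z\text{ for all }z\ne y\}.$$
This space contains $\mathbf g$ and has dimension at most two. The second description shows that it is independent of row $y$ of $\widehat{\mathbf C}$.

Condition on the other rows. Choose a basis of $V_y$ in the unit ball of $\|\cdot\|$ with the largest absolute determinant. By Cramer's rule, every $\mathbf v\in V_y$ has coordinates of absolute value at most $\|\mathbf v\|$ in this basis.

For each basis vector $\mathbf u$, Hoeffding's inequality gives $|(\boldsymbol\Delta\mathbf u)_y|\le\gamma/2$, except with probability $2e^{-n\gamma^2/8}$. A union bound over basis vectors and labels shows that
$$\|\boldsymbol\Delta\mathbf g\|\le\gamma\|\mathbf g\|$$
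except with probability $4Ne^{-n\gamma^2/8}$.

**Bounding the solution.** On this event, $\mathbf C\mathbf g-\mathbf a=-\boldsymbol\Delta\mathbf g-\xi\mathbf g$ has norm at most $2\gamma\|\mathbf g\|$. Thus $\|\mathbf g\|\le\kappa(1+2\gamma\|\mathbf g\|)\le\kappa+\frac12\|\mathbf g\|$, and so
$$\|\mathbf g\|\le2\kappa,\qquad\|\mathbf C\mathbf g-\mathbf a\|\le\epsilon. \tag{5}$$
By the choice of $n$, with probability at least $1-\delta$, the bounds (5) hold simultaneously when $\mathbf a$ ranges over the $r$ rows of $\mathbf A$ and the $N$ unit vectors.

**Removing the shift.** Take a sequence $\xi_i\to0$. By the reverse Fatou lemma, with probability at least $1-\delta$ these bounds hold for infinitely many $i$. Along that subsequence, every column of $(\widehat{\mathbf C}+\xi_i\mathbf I)^{-1}$ stays bounded. Hence $\widehat{\mathbf C}$ is invertible, and (5) passes to the limit $\mathbf g=\widehat{\mathbf C}^{-1}\mathbf a$.

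For the rows of $\mathbf A$, the bounds (5) say that the code has width at most $4\kappa$ and bias at most $\epsilon$. Lemma 5 completes the proof. ∎

## B Supplement to Section 6

### B.1 The hard instances

**Parameters.** Under (H1), set $\sigma=\rho$. Otherwise (H2) holds, and we set $\sigma=\min(\rho,\frac23)$. Let $\mu=(1-\sigma)/\sigma<1$. Choose powers of two $k\in[1/\tau,2/\tau)$ and $\ell\in[s^2,2s^2)$, so that $k=1$ under (H1). Put $n=s-d-\log_2\ell-\log_2k$. For large $s$,
$$n\ge2,\qquad2^n\ge\frac{\tau\,2^{s-d}}{4s^2},\qquad\mu^{\ell-1}\le2^{-s}. \tag{6}$$

**Labels.** Let $\mathbf v_0\in\{0,1\}^d$ have $\lfloor d/2\rfloor$ ones, and let $\mathbf v_1$ be its complement. Let $\Omega$ be the set of tuples
$$(i,b,u,j)\in\{0,\dots,\ell-1\}\times\{0,1\}\times\{0,1\}^n\times\{0,\dots,k-1\}.$$
We call $i$ the *layer* and $u$ the *key*. Embed $\Omega$ in $\{0,1\}^s$ by writing $\mathbf v_{b\oplus i}$ on the first $d$ tags and $i,u,j$ in binary on the others. This map is injective.

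**Noise.** Given a permutation $\pi$ of $\{0,1\}\times\{0,1\}^n$, define a permutation $\Pi$ of the triples $(i,b,u)$ by
$$\Pi(i,b,u)=(i-1,b,u)\quad(i\ge1),\qquad\Pi(0,b,u)=(\ell-1,\pi(b,u)).$$
With probability $1-\sigma$, the noise leaves a label in $\Omega$ unchanged. Otherwise it applies $\Pi$ and redraws $j$ uniformly. Labels outside $\Omega$ never change.

Let $\boldsymbol\Pi$ be the matrix of $\Pi$, and let $\mathbf U$ be the $k\times k$ matrix with all entries $1/k$. On $\Omega$,
$$\mathbf C_\pi=(1-\sigma)\mathbf I+\sigma\,\boldsymbol\Pi\otimes\mathbf U .$$
Since $\mathbf U$ is a projection,
$$\mathbf C_\pi^{-1}=\frac{\mathbf I\otimes(\mathbf I-\mathbf U)}{1-\sigma}+\Big(\frac1\sigma\sum_{i\ge0}(-\mu)^i\,\boldsymbol\Pi^{-i-1}\Big)\otimes\mathbf U,$$
where the first term is omitted if $k=1$. The first term has norm at most $2/(1-\sigma)$, and the second has norm at most $1/(2\sigma-1)$. A label changes with probability at most $\sigma\le\rho$, and the off-diagonal entries are at most $\sigma/k\le\tau$. Hence $\mathbf C_\pi\in\mathcal N(\rho,\kappa,\tau)$ in both cases.

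**Clean distributions.** For a hidden bit $\omega$, define $D_\omega$ as follows. Draw the layer $i$ with probability $w_i$ proportional to $\mu^i$, with $0^0=1$. Set $b=\omega\oplus i$, and draw $u$ and $j$ uniformly. Under $D_\omega$, the first $d$ tags always equal $\mathbf v_\omega$.

**Lemma 8 (Cancellation).** *A noisy example from $D_\omega$ is a mixture of three types, with weights that do not depend on $\omega$ or $\pi$:*

1. *with probability $2(1-\sigma)w_i$, for each $i\le\ell-2$, a uniform element of layer $i$;*
2. *with probability $\sigma w_0$, the label $(\ell-1,\pi(\omega,u),j)$, with $u$ and $j$ uniform;*
3. *with probability $(1-\sigma)w_{\ell-1}\le2^{-s}$, an unchanged clean label from layer $\ell-1$.*

*Proof.* A layer $i\le\ell-2$ receives mass $(1-\sigma)w_i$ from unchanged labels, which have $b=\omega\oplus i$. It receives mass $\sigma w_{i+1}$ from layer $i+1$, where $b$ has the opposite value. The two masses are equal by the choice of $\mu$. In both parts $u$ and $j$ are uniform, so the mixture is uniform on the layer. The other two types are the two ways of ending in layer $\ell-1$. ∎

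Let $\mathbf E_\omega$ denote expectation for the learner's output $\hat y$ when the clean distribution is $D_\omega$. If $\pi$ is random, this includes averaging over $\pi$.

**Lemma 9 (From indistinguishability to regret).** *Let $G_\omega(\hat y)$ be the fraction of the first $d$ tags on which $\hat y$ differs from $\mathbf v_\omega$. Let $H_\omega(\hat y)$ be the $F_1$ loss of $\hat y$ against the label $(\mathbf v_\omega,0,\dots,0)$. Suppose that $|\mathbf E_0G_1-\mathbf E_1G_1|\le\delta$ and $|\mathbf E_0H_1-\mathbf E_1H_1|\le\delta$.*

*Then the expected Hamming regret, averaged over $\omega$, is at least $\frac d{2s}(1-\delta)$. If $s-d=o(s)$ and $\delta=o(1)$, the expected $F_1$ regret, averaged over $\omega$, is at least $\frac13-o(1)$.*

*Proof.* Hamming regret is a sum of nonnegative terms, one for each tag. Under $D_\omega$ it is therefore at least $\frac dsG_\omega(\hat y)$. Since $G_0+G_1=1$, we have $\mathbf E_0G_0+\mathbf E_1G_1\ge1-\delta$. This proves the first claim.

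Now let $s-d=o(s)$. Every clean label under $D_\omega$ has $s/2+o(s)$ active tags, and differs from $(\mathbf v_\omega,0,\dots,0)$ on $o(s)$ tags. So its $F_1$ loss against any $\hat y$ is $H_\omega(\hat y)+o(1)$, uniformly in $\hat y$. In particular, the Bayes loss is $o(1)$.

The vectors $\mathbf v_0$ and $\mathbf v_1$ have disjoint supports, each of size at least $\lfloor d/2\rfloor$. If $\hat y$ has $a\le s$ active tags, then
$$H_0(\hat y)+H_1(\hat y)\ge2-\frac{2a}{\lfloor d/2\rfloor+a}\ge\frac23-o(1).$$
Thus $\mathbf E_0H_0+\mathbf E_1H_1\ge\frac23-o(1)$, which proves the second claim. ∎

### B.2 Proof of Theorem 3

Let $\pi$ be a uniformly random permutation. We may assume $Q\le2^{n-1}$, since otherwise the stated bound is negative by (6). We couple the learner's runs for $\omega=0$ and $\omega=1$.

Draw independent uniform keys $u_1,\dots,u_m$, and let $S$ be the set of these keys. Let $\pi'$ be obtained from $\pi$ by exchanging its values at $(0,u)$ and $(1,u)$ for each $u\in S$. Then $\pi'$ is also uniform and independent of the keys. Use $\pi$ in the run with $\omega=0$, and $\pi'$ in the run with $\omega=1$.

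Generate the examples as in Lemma 8, using the key $u_i$ if example $i$ has type 2. Share all other randomness between the runs. Since $\pi(0,u_i)=\pi'(1,u_i)$, the samples agree unless some example has type 3. This has probability at most $m2^{-s}$, independently of $\pi$ and the keys. Condition on its not occurring.

The runs now agree until the learner calls the simulator at a label of layer 0 whose key is in $S$. Call this event a *hit*. To bound its probability, let $F(u)=(\pi(0,u),\pi(1,u))$. The run with $\omega=0$ is determined by independent randomness, the values $F(u_1),\dots,F(u_m)$, and the values of $F$ at the keys queried in layer 0.

Condition on all this information up to some time, and on there being no hit so far. Let $\phi$ be any permutation of the keys that fixes those already queried. Replacing $F$ by $F\circ\phi^{-1}$ and each $u_i$ by $\phi(u_i)$ preserves both the joint law and the conditioning. Hence each $u_i$ is conditionally uniform on the unqueried keys. The next call is therefore a hit with probability at most $m/(2^n-Q)\le2m/2^n$.

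By (6), the two outputs differ with probability at most
$$m2^{-s}+\frac{2mQ}{2^n}\le\frac{9s^2\,mQ}{\tau\,2^{s-d}}=:\delta .$$
Lemma 9 gives the stated Hamming bound on average over $\omega$ and $\pi$, and hence for some fixed pair.

If $mQ=2^{o(s)}$, take $d=s-\lceil\sqrt s+\log_2(mQ)\rceil$. Then $s-d=o(s)$ and $\delta=o(1)$, so Lemma 9 gives the remaining claims. ∎

### B.3 Proof of Theorem 4

We use the Goldreich–Levin theorem [20] in the following form. Let $f$ be a one-way permutation, and let $u',u''$ be independent uniform strings of equal length. Then polynomial-size circuits distinguish $(\langle u',u''\rangle\bmod2,\ f(u'),\ u'')$ from a uniform string with only negligible advantage.

Take $d=s-\lceil\sqrt s\rceil$, so that $n=\Theta(\sqrt s)$. Split the key as $u=(u',u'')$ and set
$$\pi(b,u',u'')=\big(b\oplus\langle u',u''\rangle,\ f(u'),\ u''\big).$$
If $n$ is odd, copy the remaining bit of the key unchanged. This is a polynomial-time computable permutation. Since $\sigma$ is rational, $\mathbf C_s=\mathbf C_\pi$ has the required algorithms for computing entries and sampling rows.

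For uniform $u$, both $\pi(0,u)$ and $\pi(1,u)$ are computationally indistinguishable from uniform. Replacing one sample at a time shows that polynomially many independent samples of the first are indistinguishable from as many samples of the second.

Given samples of $\pi(\omega,u)$, Lemma 8 lets us generate the learner's noisy sample in polynomial time without knowing $\omega$, up to negligible total variation distance. Simulator calls can be answered by evaluating $\pi$. The functions $G_1$ and $H_1$ of Lemma 9 are efficiently computable and take values in $[0,1]$. Their expectations under $\omega=0$ and $\omega=1$ therefore differ negligibly, since otherwise we would have a distinguisher. Lemma 9 with $\delta=o(1)$ completes the proof. ∎

## C Limitations

The exponent in Theorem 1, as proved, is $\exp(O(\kappa/(1-\theta)))$. For $\rho>\frac12$, the theorem locates the boundary of polynomial cost but does not provide a practical algorithm. It assumes that the simulator can be called at any label, and it does not count the cost of fitting $\mathbf f$ or of decoding a general loss.

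The lower bounds are worst-case over a noise class. Structured members of a supercritical class, such as STSN models under Hamming loss, can still be easy. The diffuse threshold is exact in the limit $\tau\to0$. For fixed $\tau<1$, some triples are neither subcritical nor supercritical, and we do not classify them.
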